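# The Price of Guaranteed Probabilistic Output: Unlabeled Data Can Slow Down Semi-supervised Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Squared-loss mutual information regularization (SMIR) solves a regularized least-squares problem and then post-processes the solution into a probability. We ask how accurate such a method can be if its raw output must lie in $[0,1]$ for every labeled subset and every labeling. The regularizer may depend arbitrarily on the $n$ inputs, but not on which $l$ of them are labeled or on the labels. For binary labels, uniform inputs on the $d$-dimensional torus, and posteriors of Hölder smoothness $1<s<2$, we find the optimal squared error at the worst unlabeled point, up to constants, for all large $l$ and all $n>l$. When $d\ge5$, this error *grows* polynomially in $n/l$ before it saturates. The average error also deteriorates, and for $d\ge6$ we find its exact saturated rate, which has a different exponent.

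## 1. Introduction

An analytical solution and a probabilistic output are both desirable in semi-supervised learning. Niu et al. (2013) combine them in SMIR, a strictly convex quadratic problem whose regularizer is built from all the inputs. Its solution need not be a probability, so it is clipped and normalized afterwards.

A natural improvement would be a regularizer that makes this repair unnecessary. Graph Laplacians do so (Zhu et al., 2003), but the usual neighborhood graphs can degenerate when unlabeled data are abundant (Nadler et al., 2009). This leaves open whether a better graph, kernel or quadratic regularizer could guarantee probabilities at no statistical cost.

We answer this question for binary labels, uniform inputs on a torus, and smoothness $1<s<2$. Our lower bounds cover every rule that is *linear* in the labels, has outputs in $[0,1]$ for all labeled subsets, and is *self-consistent*: using its own predictions as extra labels changes nothing. Least squares with a fixed quadratic regularizer is always linear and self-consistent.

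If $n/l$ is bounded, such a rule can attain the usual nonparametric rate in every dimension. If $d\ge4$ and $n/l\to\infty$, none can. Within this class, the cost is therefore caused by the unlabeled data. We determine it for all sample ratios when the error is measured at the worst unlabeled point. For the average error, we determine it when $d\ge6$ and $n/l$ exceeds an explicit power of $l$. Our optimal graph in that case ignores almost all labels and propagates the others along thin five-dimensional sheets.

Section 2 gives the model and two graph constructions. Section 3 states the error bounds, and Section 4 compares them with earlier work. The proofs are in the appendix.

## 2. Least Squares with Guaranteed Probabilistic Output

### 2.1. Preliminaries

Fix $d\ge1$ and $1<s<2$. Let $X=(x_1,\dots,x_n)$ be i.i.d. uniform on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and let $V=\{1,\dots,n\}$. The labeled set $\Lambda$ is an independent, uniformly random subset of $V$ of size $l<n$. Write $\kappa=n/l$.

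Given the inputs, the labels $y_j\in\{0,1\}$ are independent with means $\eta(x_j)$. The posterior $\eta$ belongs to the class $\mathcal H_s$ of differentiable functions $\mathbb T^d\to[0,1]$ with
$$|\nabla\eta|\le1,\qquad |\nabla\eta(x)-\nabla\eta(x')|\le|x-x'|^{s-1}.$$
For predictions $q_i$, define
$$r_i(\eta)=\mathbb E\big[(q_i-\eta(x_i))^2\mid X,\ i\notin\Lambda\big],$$
$$R_{\max}=\sup_{\eta\in\mathcal H_s}\mathbb E\max_i r_i(\eta),\qquad R_{\rm avg}=\sup_{\eta\in\mathcal H_s}\mathbb E\,\frac1n\sum_i r_i(\eta).$$
The second risk is the loss $\Delta_2$ of SMIR, evaluated on the unlabeled inputs. Its unrestricted minimax rate is $l^{-2s/(2s+d)}$ (Stone, 1982).

All constants, including those in $\lesssim$ and $\asymp$, depend only on $s$ and $d$.

### 2.2. Basic model

A *linear rule* assigns to each nonempty $\Lambda\subseteq V$ an $n\times n$ matrix $W_\Lambda$ whose columns outside $\Lambda$ vanish. It predicts $q_i=(W_\Lambda y)_i$ for $i\notin\Lambda$. For $i\in\Lambda$, row $i$ is by convention the $i$th unit vector. The matrices may depend measurably on $X,l,s,d$.

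**Definition 1.** A linear rule is *admissible* if it has both of the following properties.

- **(P) Probabilistic output.** Every $W_\Lambda$ has nonnegative entries and row sums at most one. Equivalently, every binary labeling gives predictions in $[0,1]$.
- **(S) Self-consistency.** $W_\Lambda=W_{\Lambda'}W_\Lambda$ whenever $\Lambda\subseteq\Lambda'$.

Consider the predictions $q_i=\langle\phi_i,\alpha^*\rangle$ given by
$$\alpha^*=\arg\min_\alpha\ \sum_{j\in\Lambda}(\langle\phi_j,\alpha\rangle-y_j)^2+\alpha^\top\Omega\alpha, \tag{1}$$
where $\phi_1,\dots,\phi_n$ and $\Omega$ do not depend on $\Lambda$ or $y$, and the minimizer is unique. This rule is linear. It satisfies (S), because adding predictions as labels adds nonnegative terms that vanish at $\alpha^*$.

*Remark 1.* SMIR before post-processing is an instance of (1). In the notation of Niu et al. (2013), the $\phi_i$ are the rows of $K^{1/2}D^{-1/2}$, and
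$$\Omega=l\Big(\lambda I-\frac{\gamma c}{n}D^{-1/2}KD^{-1/2}\Big).$$
We hold this matrix fixed when $\Lambda$ varies.

A *graph rule* uses a connected graph with weights $w_{ij}\ge0$ and minimizes
$$\sum_{j\in\Lambda}(q_j-y_j)^2+\sum_{i<j}w_{ij}(q_i-q_j)^2. \tag{2}$$
Truncating $q$ to $[0,1]$ cannot increase (2), so graph rules are admissible. So is label propagation by the hitting distributions of any irreducible Markov chain on $V$, reversible or not.

### 2.3. Proposed graphs

Divide the torus into cubic cells of side $\rho$, where $1/\rho$ is an integer, and put $\nu=l\rho^d$. Both graphs use a small parameter $\epsilon>0$. If a construction is impossible for the given $X$, use the complete graph instead.

**Interpolation graph.** For each cell corner $z$, define the tent function
$$\varphi_z(x)=\prod_{a=1}^d\big(1-|x^{(a)}-z^{(a)}|/\rho\big)_+.$$
Choose $a_i\in[1/2,2]$ such that
$$\sum_i a_if(x_i)=n\int f \tag{3}$$
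for every $f$ that is, on each cell, a polynomial of degree at most two in each coordinate. Set
$$w_{ij}=\epsilon\,a_ia_j\sum_z\varphi_z(x_i)\varphi_z(x_j).$$

**Sheet graph.** Choose a bandwidth $h\ge\rho$, an integer $1\le k\le d$, and a divisor $g$ of $1/\rho$ with $g\rho\lesssim h$. Put $M=(h/\rho)^2$. A cell is a *core cell* if its last $d-k$ indices are multiples of $g$. Core cells form $k$-dimensional sheets of total volume $p=g^{-(d-k)}$. We name each core cell by its center $z$ and choose one representative input in it.

For $x\in\mathbb T^d$, define a probability vector $\psi(x)$ on the core centers. Take the multilinear interpolation weights of $x$ on their lattice, and convolve them with the uniform distribution on lattice translations of sup-norm at most $h$. For small $h$, the vector $\psi(x)$ has barycenter $x$, is supported within distance $O(h)$ of $x$, and satisfies
$$\max_z\psi_z(x)\le(pM^{d/2})^{-1}. \tag{4}$$

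The graph is the sum of the following edges:

- weight $1/\epsilon$ between each input in a core cell and the representative of that cell;
- weight $\nu M$ between representatives of core cells adjacent in one of the first $k$ directions;
- weight $\epsilon\psi_z(x_i)$ between each non-core input $i$ and the representative of $z$;
- weight $\epsilon^2$ between all pairs.

## 3. Error Bounds

Let $R^*_{\max}$ and $R^*_{\rm avg}$ be the infima of the two risks over admissible rules. Put $\beta=(s-1)(d-4)$, and for $M\ge1$ define
$$\Psi_d(M)=\begin{cases}1,&d\le3,\\ 1+\log M,&d=4,\\ M^{(d-4)/2},&d\ge5.\end{cases}$$
Both theorems concern the model of Section 2.1, for all sufficiently large $l$ and all $n>l$. Their lower bounds are proved in Appendix A, and their upper bounds in Appendix B.

**Theorem 1.** *Let $M_1=\min\{\kappa,\ l^{2(s-1)/(2s+d+\beta)}\}$. Then*
$$R^*_{\max}\asymp\Big(\frac{\Psi_d(M_1)}{l}\Big)^{2s/(2s+d)},$$
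*and a graph rule attains this rate.*

**Theorem 2.** *Let $d\ge4$ and $M_2=\min\{\kappa,l^\zeta\}$, where $\zeta=8(s-1)/(d(2s+d)+2\beta)$. Then*
$$R^*_{\rm avg}\gtrsim\Big(\frac{\sqrt{\Psi_d(M_2)}}{l}\Big)^{2s/(2s+d)}.$$
*If $\kappa\ge l^\zeta$, a graph rule attains this bound up to a constant for $d\ge6$, and up to a factor $O(\log l)$ for $d\in\{4,5\}$.*

Since $R_{\rm avg}\le R_{\max}$, the two theorems give a criterion.

**Corollary 3.** *Let $d\ge4$ and $l\to\infty$. For either risk, admissible rules can attain $O(l^{-2s/(2s+d)})$ if and only if $n/l$ stays bounded.*

For $d\ge4$, both saturation exponents are below $1/4$. The exact rates for $d\ge6$ at the two ends are therefore as follows.

| | $n=O(l)$ | $n\ge l^{5/4}$ |
|---|---|---|
| $R^*_{\max}$ | $l^{-2s/(2s+d)}$ | $l^{-2s/(2s+d+\beta)}$ |
| $R^*_{\rm avg}$ | $l^{-2s/(2s+d)}$ | $l^{-2s/(2s+d+2\beta/d)}$ |

The regime $l\ll n$ is the one for which SMIR was designed. In this regime and for $d\ge4$, no choice of kernel and parameters based on the inputs alone gives its raw solution both (P) and the optimal rate.

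Informally, the mechanism is as follows. Properties (P) and (S) produce a random walk that visits about $\kappa$ inputs before finding a label. Error $h^{2s}$ forces this walk to be nearly a martingale with total displacement $O(h)$. Its early steps must then be short, which concentrates weight on a few labels and increases the variance. The average risk can tolerate this effect on a small set of inputs, and the sheet graph confines it to such a set.

## 4. Related Works

Graph rules go back to Zhu et al. (2003) and Belkin et al. (2004). Nadler et al. (2009) showed that Laplacian learning degenerates with finitely many labels and infinitely many unlabeled data.

The closest semi-supervised analysis is that of Calder et al. (2020). For random geometric graphs of radius $\rho$ and noiseless labels, they locate the transition to degeneracy at labeling rate $\rho^2$. They also obtain errors of order $\rho\sqrt\kappa$, up to logarithms, and our bias bound for the interpolation graph follows their martingale argument. With noisy labels, Du et al. (2017) prove consistency when unlabeled data are few. These results concern prescribed graphs. Our lower bounds hold after optimizing over all graphs, and over admissible rules that come from no undirected graph.

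Dimension four already appears in fully supervised Laplacian smoothing on grids (Sadhanala et al., 2016) and on neighborhood graphs (Green et al., 2021). Our eigenvalue sum in Appendix B.3 is of the kind used there. Those works measure error at labeled points. At unlabeled points, Corollary 3 shows that dimension alone is no obstruction, since the sample ratio must also diverge.

Familiar alternatives escape the lower bounds by giving up one hypothesis.

| Method | Linear | (S) | Outputs in $[0,1]$ |
|---|---|---|---|
| Graph rules | ◯ | ◯ | ◯ |
| Raw SMIR, kernel ridge regression | ◯ | ◯ | × |
| Nadaraya–Watson smoothing | ◯ | × | ◯ |
| Reweighting near labels (Shi et al., 2017) | ◯ | × | ◯ |
| $p$-Laplacian, $p>2$ (El Alaoui et al., 2016) | × | ◯ | ◯ |

◯: guaranteed. ×: not guaranteed.

Three classical ideas enter the lower bounds. Property (S) is the observation behind the leave-one-out lemma of Craven & Wahba (1979). Testing positive operators on sines and cosines follows Korovkin (1960). The Green-function weight in the last step is motivated by intersections of random walks (Lawler, 1991).

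## 5. Conclusions

For uniform inputs on a torus and $1<s<2$, we quantified the cost of guaranteeing probabilities in linear, self-consistent learning. For $d\ge4$, this cost increases with the amount of unlabeled data until it saturates.

The average risk remains undetermined for intermediate sample ratios, and logarithmic gaps remain for $d\in\{4,5\}$. The lower bounds use (P) for every labeled subset. They do not cover rules that output probabilities only for typical subsets, or rules tuned on the labels.

# Appendix

## A. Derivation of the Lower Bounds

### A.1. Reduction and key lemma

We may assume that all row sums equal one. To see this, put
$$\pi_\Lambda^\top=\frac{\mathbf 1^\top W_\Lambda}{\mathbf 1^\top W_\Lambda\mathbf 1},\qquad \widetilde W_\Lambda=W_\Lambda+(\mathbf 1-W_\Lambda\mathbf 1)\pi_\Lambda^\top.$$
For $\Lambda\subseteq\Lambda'$, property (S) makes $\pi_{\Lambda'}^\top W_\Lambda$ a multiple of $\pi_\Lambda^\top$, so $\pi_{\Lambda'}^\top\widetilde W_\Lambda=\pi_\Lambda^\top$. Expanding the product then gives $\widetilde W_{\Lambda'}\widetilde W_\Lambda=\widetilde W_\Lambda$. Each prediction changes by at most its error under $\eta\equiv1$. Either risk thus grows by a factor of at most four, which we absorb into the constants.

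**Lemma 4 (Key Lemma).** *Suppose one of the two risks of an admissible rule is at most $h^{2s}$, where $0<h\le1$. Let $A=lh^{2s+d}$. Put $B=1$ for $R_{\max}$ and $B=A$ for $R_{\rm avg}$.*

*(i) If $nh^d\ge\log n$, then $A\gtrsim1$.*

*(ii) If $d\ge4$ and*
$$1\le M\le\kappa,\qquad BM\le h^{2-2s},\qquad nh^dM^{-d/2}\ge\log n, \tag{5}$$
*then $AB\gtrsim\Psi_d(M)$.*

### A.2. Proof of Lemma 4

The proof has four steps. We extract bias and variance bounds, locate the labels that the rule uses, construct a slowly moving walk, and show that it forces a large variance.

#### A.2.1. Step 1

Let $\mathbb E_i$ denote the average over $l$-subsets $\Lambda$ that avoid $i$. Define
$$\iota(x)=(\cos2\pi x^{(a)},\sin2\pi x^{(a)})_{a\le d}\in\mathbb R^{2d},$$
so that $|\iota(x)-\iota(x')|\asymp|x-x'|$. Put
$$\bar W(i,j)=\mathbb E_iW_\Lambda(i,j),\qquad u_\Lambda(i)=\sum_jW_\Lambda(i,j)\iota(x_j),$$
$$v_i=\mathbb E_i\sum_jW_\Lambda(i,j)^2,\qquad b_i=\mathbb E_i|u_\Lambda(i)-\iota(x_i)|^2.$$
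Since $W_\Lambda(i,j)=0$ unless $j\in\Lambda$, the Cauchy–Schwarz inequality gives
$$\sum_j\bar W(i,j)^2\le\frac{l}{n-1}v_i. \tag{6}$$

The posterior $\eta\equiv1/2$ has $r_i(\eta)=v_i/4$. For a small constant $c$ and each integer $\omega\ge1$, the function $\frac12+c\omega^{-s}\cos2\pi\omega x^{(a)}$ and its sine analogue belong to $\mathcal H_s$. Risk dominates squared bias, so $b_i$ is at most a constant times the sum of $r_i$ over these functions with $\omega=1$.

For general $\omega$, write $e_j=\exp(2\pi\mathrm i\,\omega x_j^{(a)})$. Then
$$\sum_jW_\Lambda(i,j)\big(1-\cos2\pi\omega(x_j-x_i)^{(a)}\big)\le\Big|\sum_jW_\Lambda(i,j)e_j-e_i\Big|.$$
Averaged over $\Lambda$, $i$ and $X$, the right side is $\lesssim\min\{1,(h\omega)^s\}$. The distance to zero on the circle has the expansion
$$|t|=\sum_{\omega\ge1\text{ odd}}\frac{2(1-\cos2\pi\omega t)}{\pi^2\omega^2},$$
and $\sum_\omega\omega^{-2}\min\{1,(h\omega)^s\}\lesssim h$ because $s>1$.

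Markov's inequality, and a Chernoff bound on a grid of side comparable to $(\log n/n)^{1/d}$, now let us fix an $X$ such that
$$\frac1n\sum_i(b_i+v_i)\lesssim h^{2s}, \tag{7}$$
$$\frac1n\sum_{i,j}\bar W(i,j)|x_i-x_j|\lesssim h, \tag{8}$$
$$\#\{j:|x_j-x|\le r\}\lesssim nr^d\quad\text{for all }x\text{ and all }r\ge(\log n/n)^{1/d}. \tag{9}$$
For $R_{\max}$, we may also require (7) with a maximum in place of the average.

#### A.2.2. Step 2

Define the probability vector $\mu(j)=n^{-1}\sum_i\bar W(i,j)$. For $R\ge1$, let $\mu_R(j)$ be the same sum restricted to $|x_i-x_j|\le Rh$. By (8), the omitted mass is $O(1/R)$. By Cauchy–Schwarz, (9), (6) and (7),
$$\sum_j\mu_R(j)^2\lesssim\frac{(Rh)^d}{n}\sum_{i,j}\bar W(i,j)^2\lesssim\frac{R^dA}{n}.$$
Hence every $S\subseteq V$ satisfies
$$\mu(S)\lesssim\frac1R+\sqrt{R^dA|S|/n}. \tag{10}$$
Taking $S=V$ and a large constant $R$ proves (i). It also proves (ii) when $\kappa<4$, since then $\Psi_d(M)\lesssim1$. From now on assume (5) and $\kappa\ge4$.

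Put $\rho=h/\sqrt M$ and $\sigma^2=Bh^{2s}$. By (5), $\sigma\le\rho$, and (9) applies at all radii at least $\rho$. Call $i$ *good* if $b_i+v_i\le T\sigma^2$, and *bad* otherwise. For a sufficiently large constant $T$,
$$\mu(\text{bad})\le10^{-3}. \tag{11}$$
Indeed, for $R_{\max}$ there are no bad vertices. For $R_{\rm avg}$, their proportion is $O(1/(TA))$ by (7), and (11) follows from (10) by choosing first $R$ and then $T$.

#### A.2.3. Step 3

Construct a random ordering $Y=(Y_0,\dots,Y_{n-1})$ of $V$. Choose $Y_0$ uniformly, and draw $Y_{m+1}$ from $W_{V_m}(Y_m,\cdot)$, where $V_m=V\setminus\{Y_0,\dots,Y_m\}$. Given $Y$, let $\Lambda$ be a uniform $l$-subset of $V\setminus\{Y_0\}$. Let $\tau$ be the first $m$ with $Y_m\in\Lambda$.

The positions of $\Lambda$ in the ordering form a uniform subset of $\{1,\dots,n-1\}$, so $\tau$ is independent of $Y$. Put $L=\lfloor\kappa/4\rfloor\ge\kappa/8$. A union bound gives $\Pr(\tau\le2L)\le2Ll/(n-1)\le2/3$. Therefore
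$$\Pr(\tau>2L)\ge\frac13,\qquad \Pr(\tau=m)\ge\frac{l}{3n}\ge\frac1{24L}\quad(1\le m\le2L). \tag{12}$$

The event $\tau>m$ implies $Y_m\notin\Lambda$, and every vertex is avoided by the same number of $l$-subsets. Thus, for any nonnegative $F$,
$$\mathbb E[\mathbf 1_{\{\tau>m\}}F(\Lambda)\mid Y]\le\mathbb E_{Y_m}F. \tag{13}$$

Let $\mathcal F_m$ be generated by $\Lambda,Y_0,\dots,Y_m$. On $\{\tau>m\}$ we have $\Lambda\subseteq V_m$, so (S) says that $W_\Lambda(Y_{m\wedge\tau},\cdot)$ is an $\mathcal F_m$-martingale. Its final value is the point mass at $Y_\tau$. Consequently,
$$\Pr(Y_\tau=j\mid\mathcal F_m)=W_\Lambda(Y_{m\wedge\tau},j). \tag{14}$$
In particular, $Y_\tau$ has law $\mu$. Also,
$$Z_m=u_\Lambda(Y_{m\wedge\tau})-\iota(x_{Y_0})$$
is a martingale, and $\mathbb E|Z_m|\lesssim h$ by (8).

Let $\Phi(z)=\sqrt{h^2+|z|^2}$, and let
$$D(z',z)=\Phi(z')-\Phi(z)-\langle\nabla\Phi(z),z'-z\rangle\ge0.$$
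The sequence $\mathbb E\Phi(Z_m)$ is nonnegative, nondecreasing and $O(h)$. Fix $t\in\{1,\dots,L\}$, and let $U$ be uniform on $\{1,\dots,L\}$ and independent of everything else. The martingale property and telescoping give
$$\mathbb ED(Z_{U+t},Z_U)=\frac1L\sum_{m=1}^L\big(\mathbb E\Phi(Z_{m+t})-\mathbb E\Phi(Z_m)\big)\lesssim\frac{ht}{L}.$$

For $m\in\{U,U+t\}$ and $R\ge1$, consider the following exceptional events.

1. $Y_m$ is bad. This has probability at most $24\mu(\text{bad})$, by (12) and the independence of $\tau$ and $Y$.
2. $\tau>m$, $Y_m$ is good, and $|u_\Lambda(Y_m)-\iota(x_{Y_m})|>R\sigma$. This has probability at most $T/R^2$, by (13).
3. $|Z_m|>Rh$, or $D(Z_{U+t},Z_U)>Rht/L$. This has probability $O(1/R)$.

Take $R$ to be a large constant. By (11) and (12), with probability at least $1/4$ we have $\tau>2L$ and none of these events occurs.

On the ball of radius $Rh$, the Hessian of $\Phi$ is at least $h^{-1}(1+R^2)^{-3/2}I$. On the event just described, therefore, $|Z_{U+t}-Z_U|\lesssim h\sqrt{t/L}$. Since $\sigma\le\rho$, there is a constant $C_1\ge1$ such that, for every $t\le L$,
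$$\Pr\Big(Y_U\text{ is good and }|x_{Y_{U+t}}-x_{Y_U}|\le C_1\max\{\rho,h\sqrt{t/L}\}\Big)\ge\frac14. \tag{15}$$

#### A.2.4. Step 4

Define $G(i,j)=\max\{\rho,|x_i-x_j|\}^{2-d}$ if $i$ is good and $|x_i-x_j|\le C_1h$, and $G(i,j)=0$ otherwise. We bound
$$I=\mathbb E[\mathbf 1_{\{\tau>U\}}G(Y_U,Y_\tau)]$$
from both sides.

Sum over the events $\tau=U+t$, using (12), (15) and $L\ge M/8$. This gives
$$I\gtrsim\frac{h^{2-d}}L\sum_{t=1}^L\max\Big\{\frac1M,\frac tL\Big\}^{1-d/2}\gtrsim h^{2-d}\int_0^1\max\Big\{\frac1M,t\Big\}^{1-d/2}dt\gtrsim h^{2-d}\Psi_d(M).$$

In the other direction, applying (9) at dyadic radii between $\rho$ and $2C_1h$ gives
$$\sum_jG(i,j)^2\lesssim nh^{4-d}\Psi_d(M).$$
By (14), (13), Cauchy–Schwarz and (6),
$$I\le\max_{i\text{ good}}\sum_j\bar W(i,j)G(i,j)\lesssim\big(l\sigma^2h^{4-d}\Psi_d(M)\big)^{1/2}.$$
Comparing the two bounds yields $\Psi_d(M)\lesssim lh^d\sigma^2=AB$. ∎

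### A.3. Lower bounds in Theorems 1 and 2

For $d\le3$, apply Lemma 4(i) with $h=c_0l^{-1/(2s+d)}$ and a small constant $c_0$.

Let $d\ge4$, and consider Theorem $j$, where $j\in\{1,2\}$. Take $M=M_j$ if $d\ge5$, and $M=\sqrt{M_j}$ if $d=4$. Define $h_*$ by $AB=\Psi_d(M)$, with $A$ and $B$ evaluated at $h_*$. Then $h_*^{2s}$ has the claimed order, $B\ge1$, and $h_*\le l^{-c}$ for some $c>0$.

We also have $BM\le h_*^{2-2s}$. For $d\ge5$, substitution gives equality when $M_j$ equals the power of $l$ in its definition, and decreasing $M$ preserves the inequality. For $d=4$, the square root leaves a polynomial margin that absorbs the logarithms.

Since $\Psi_d(M)\ge M^{(d-4)/2}$, it follows that
$$lh_*^dM^{-d/2}\ge h_*^{-2s}(BM)^{-2}\ge h_*^{2s-4}. \tag{16}$$
The right side is at least a positive power of $l$, because $s<2$. As $(n/l)\log l\ge\log n$, the conditions (5) hold at $h=c_0h_*$ for any fixed $c_0\in(0,1)$ and all large $l$.

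At this $h$, we have $AB\le c_0^{2s+d}\Psi_d(M)$. For small $c_0$, Lemma 4(ii) therefore rules out risk at most $(c_0h_*)^{2s}$. ∎

## B. Derivation of the Upper Bounds

### B.1. Conventions

Our parameters will satisfy $h\to0$ and $\nu\ge l^c$ for some $c>0$. We work on events determined by $(X,\Lambda)$ that fail with probability $O(le^{-c\nu})$. Losses are at most one, and conditioning on $i\notin\Lambda$ multiplies probabilities given $X$ by at most $l+1$. Failures thus add $O(l^2e^{-c\nu})$ to either risk, which is negligible.

We analyze the limits as $\epsilon\to0$. For fixed $X$ there are finitely many labeled sets and labelings. Hence a positive $\epsilon$, depending only on $X$ and the parameters, approximates all the limiting predictions used below within $1/l$.

### B.2. The interpolation graph

**Lemma 5.** *If $\rho\asymp h/\sqrt\kappa$ and $\nu\ge l^c$, the interpolation graph satisfies*
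$$R_{\max}\lesssim h^{2s}+\frac{\Psi_d(\kappa)}{lh^d}.$$

*Proof.* On each cell, let $P$ be the vector of an orthonormal basis, under the uniform distribution on that cell, of the polynomials used in (3). Take $P_1=1$. Put
$$\Gamma=\frac1{n\rho^d}\sum_{x_i\text{ in the cell}}P(x_i)P(x_i)^\top,\qquad a_i=P(x_i)^\top\Gamma^{-1}(1,0,\dots,0)^\top.$$
These weights satisfy (3), and they lie in $[1/2,2]$ when $\|\Gamma-I\|$ is below a small constant. By Bernstein's inequality, outside an event of probability $O(le^{-c\nu})$, this holds in all cells and
$$\nu/2\le\sum_{j\in\Lambda}\varphi_z(x_j)\le2\nu\quad\text{for every corner }z. \tag{17}$$

As $\epsilon\to0$, the solution of (2) tends to the harmonic extension of the labels. Its weights are the hitting probabilities of $\Lambda$ for a walk that alternates between inputs and corners. The walk moves from input $i$ to corner $z$ with probability $\varphi_z(x_i)$, and from $z$ to input $j$ with probability $a_j\varphi_z(x_j)/(\kappa\nu)$.

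Both moves have mean displacement zero, the second by (3). By (17), each visit to a corner is followed by a labeled input with probability at least $1/(4\kappa)$. Lift the walk to $\mathbb R^d$. Optional stopping shows that its total displacement has mean zero and second moment $O(\kappa\rho^2)=O(h^2)$. Taylor's formula bounds the bias by $O(h^s)$.

By (3), the successive corners form a lattice walk with independent coordinates. Each coordinate moves by $-\rho,0,\rho$ with probabilities $1/6,2/3,1/6$. Fourier inversion bounds its $t$-step probabilities by $C((1+t)^{-d/2}+\rho^d)$.

For $t\ge0$, let $f_t(z)$ be the probability that the corner at time $t$ is $z$ and no label has yet been met. Then $\|f_t\|_1\le e^{-t/(4\kappa)}$. Splitting the path at time $\lfloor t/2\rfloor$ gives
$$\|f_t\|_\infty\lesssim e^{-t/(8\kappa)}\big((1+t)^{-d/2}+\rho^d\big).$$
For $f=\sum_tf_t$, it follows that
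$$\|f\|_2^2\le2\sum_t(1+t)\|f_t\|_\infty\lesssim\kappa^{2-d/2}\Psi_d(\kappa)+\kappa^2\rho^d.$$

The weight of label $j$ is $a_j\sum_zf(z)\varphi_z(x_j)/(\kappa\nu)$. By Jensen's inequality and (17), the sum of the squared weights is at most
$$\frac{8\|f\|_2^2}{\kappa^2\nu}\lesssim\frac{\Psi_d(\kappa)}{lh^d}.$$
This bounds the variance. Both bounds are uniform over the starting input. ∎

### B.3. The sheet graph

**Lemma 6.** *If $\nu\ge l^c$, the sheet graph satisfies*
$$R_{\rm avg}\lesssim h^{2s}+p\rho^2+\frac{p^{-1}+pM^{(d-k)/2}\Psi_k(M)}{lh^d}. \tag{18}$$
*If also $k=d$ and $\rho\lesssim h^s$, then $R_{\max}\lesssim h^{2s}+\Psi_d(M)/(lh^d)$.*

*Proof.* Let $N_z$ and $S_z$ be the number and the sum of the labels in core cell $z$. By Chernoff's bound, we may assume $\nu/2\le N_z\le2\nu$ for all $z$. Let $\Delta$ be the graph Laplacian of the core lattice in its first $k$ directions, and put
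$$H=\operatorname{diag}(N_z)+\nu M\Delta.$$

The minimizers of (2) lie in $[0,1]^n$, so we may pass to limits in their stationarity equations. The edges of weight $1/\epsilon$ force a common value $\theta_z$ on each core cell. Summing the equations over each cell gives $H\theta=S$. At an unlabeled non-core input, dividing the equation by $\epsilon$ gives $q_i=\psi(x_i)^\top\theta$.

For $R_{\rm avg}$, condition on the counts $N_z$ and on the test input, which is uniform and independent of the labeled sample. For $R_{\max}$, condition on $(X,\Lambda)$. In both cases the $S_z$ are independent, have variance at most $2\nu$, and satisfy
$$\mathbb ES_z=N_z\big(\eta(z)+O(h^s)\big).$$
In the first case, this holds because the linear Taylor term averages to zero over the cell. In the second, it follows from $\rho\lesssim h^s$.

*Bias.* Smooth $\eta$ at scale $h$ with an even, smooth, compactly supported kernel. The result $\tilde\eta$ satisfies $|\tilde\eta-\eta|\lesssim h^s$ and $\|\nabla^2\tilde\eta\|\lesssim h^{s-2}$. Restricted to the core centers, it obeys $\|M\Delta\tilde\eta\|_\infty\lesssim h^s$. Hence $\|\mathbb ES-H\tilde\eta\|_\infty\lesssim\nu h^s$.

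Diagonal dominance gives $\|H^{-1}\|_{\infty\to\infty}\le2/\nu$, so $\mathbb E\theta_z=\eta(z)+O(h^s)$. The bias is therefore $O(h^s+\rho)$ at core inputs. It is $O(h^s)$ at the others, because $\psi(x)$ has barycenter $x$ and radius $O(h)$.

*Variance.* Since $H\succeq(\nu/2)I$, inequality (4) bounds the variance at a non-core input by
$$2\nu|H^{-1}\psi(x)|^2\le\frac{8|\psi(x)|^2}{\nu}\le\frac8{plh^d}.$$

For core inputs, let $H_0=\nu(I/2+M\Delta)$. Both $H$ and $H_0$ have entrywise nonnegative inverses, and $H-H_0$ is a nonnegative diagonal matrix. The resolvent identity gives $H^{-1}\le H_0^{-1}$ entrywise.

On each sheet, the eigenvalues of $\Delta$ are $\sum_{a\le k}4\sin^2(\pi\rho\omega_a)\ge16\rho^2|\omega|^2$, for frequencies $\omega\in\mathbb Z^k$ with $|\omega|_\infty\le1/(2\rho)$. By translation invariance,
$$\operatorname{Var}\theta_z\le2\nu(H_0^{-2})_{zz}\lesssim\frac{\rho^k}{\nu}\sum_\omega\frac1{(1+h^2|\omega|^2)^2}\lesssim\frac{M^{(d-k)/2}\Psi_k(M)}{lh^d}.$$
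A test input is in the core with probability $p$, which proves (18). If $k=d$, every input is in the core, which proves the last claim. ∎

### B.4. Upper bounds in Theorems 1 and 2

Rounding $1/\rho$ up to an integer, or to a multiple of $g$, changes only constants below.

For Theorem 1, define $h$ by $lh^{2s+d}=\Psi_d(M_1)$. Take $M=\min\{\kappa,h^{2-2s}\}$ and $\rho\asymp h/\sqrt M$. Then $\Psi_d(M)\le\Psi_d(M_1)$. This is immediate if $d\le3$ or $M_1=\kappa$, and otherwise it follows from $h^{2-2s}\le M_1$. Moreover,
$$\nu\gtrsim h^{-2s}\Psi_d(M)M^{-d/2}\ge h^{-2s}M^{-2}\ge h^{2s-4},$$
so $\nu\ge l^c$. Apply Lemma 5 if $M=\kappa$, and Lemma 6 with $k=d$ and $g=1$ otherwise. In both cases $R_{\max}\lesssim h^{2s}$.

For Theorem 2, the case $d=4$ follows from Theorem 1. For $d\ge5$, take $M=l^\zeta$ and $h=h_*$ as in Appendix A.3, so that
$$lh^{2s+d}=M^{(d-4)/4},\qquad M^{d/4}=h^{2-2s}.$$
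With $\rho\asymp h/\sqrt M$, inequality (16) gives $\nu\ge l^c$.

Choose $k=5$ for $d\ge6$ and $k=4$ for $d=5$, and set
$$g=\big\lceil M^{(d-4)/(4(d-k))}\big\rceil.$$
The exponent is at most $1/2$, so $g\rho\lesssim h$. Also $p\asymp M^{-(d-4)/4}$, whence
$$p\rho^2\asymp h^2M^{-d/4}=h^{2s},\qquad \frac{p^{-1}}{lh^d}\asymp h^{2s}.$$
Finally, $M^{(d-k)/2}\Psi_k(M)$ equals $M^{(d-4)/2}$ for $k=5$, and has the extra factor $1+\log M$ for $k=4$. Thus (18) gives $R_{\rm avg}\lesssim h^{2s}$ for $d\ge6$, and $R_{\rm avg}\lesssim h^{2s}\log l$ for $d=5$. ∎
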